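\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{myalg}{Algorithm}

\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\Uad{{U_{\mathrm{ad}}}}
\def\tin{{\mathrm{in}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}
\numberwithin{equation}{section}

\begin{document}

\title{Lipschitz stability in $L^r$ for optimal control problems without Tikhonov term, and the inexact Bregman method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tracking problems with box constraints for the distributed control of a linear elliptic or parabolic equation of second order with Lipschitz coefficients. We prove that, for some $r\in(0,1)$, the optimal control depends Lipschitz continuously in $L^r$, and H\"older continuously in $L^2$, on perturbations of the desired state measured in the graph norm of the differential operator. This requires no Tikhonov term, no bang-bang property, no condition on the active sets and no smoothness of the unperturbed desired state. The constants are the same for all convex pointwise control costs. The proof rests on an estimate for fourth-order differential inequalities which takes the place of the $L^1$-contraction principle. In general $r$ is not explicit. For $-y''=u$ on an interval every $r<1/2$ works, and for the Poisson equation on a cube no $r>1/2$ does. As applications we obtain a residual estimate for the subproblems of the Bregman method that is independent of the regularization parameter and, for the Poisson and the heat equation with piecewise smooth data, algebraic convergence rates without a source or active set condition.
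\end{abstract}

\section{Introduction}
Our starting point is the problem
\begin{equation}\label{P}\tag{$\mathbf{P}$}
\begin{split}
\text{Minimize}&\quad \frac12\|Su-z\|^2\\
\text{such that}&\quad u_a\le u\le u_b\quad\text{a.e. in }\Omega,
\end{split}
\end{equation}
where $z\in L^2(\Omega)$ and $y=Su$ solves a linear elliptic or parabolic equation $Ay=u$. The Poisson and the heat equation are the model cases. The solution $u^\dagger$ can be bang-bang, singular, or a mixture of both. Already for $-y''=u$ the problem is a close relative of Fuller's problem, whose solutions switch infinitely often \cite{ZB}.

P\"orner and Wachsmuth \cite{PW} proposed to solve \eqref{P} by a Bregman iteration. Each step minimizes
\begin{equation}\label{sub}
\frac12\|Su-z\|^2+\frac\alpha2\|u\|^2-\alpha(\lambda,u)
\end{equation}
over the set $\Uad$ of feasible controls, for some $\alpha>0$ and $\lambda\in L^2(\Omega)$. P\"orner \cite{Poerner} analysed the effect of solving these subproblems inexactly; see \cite{ACT} for recent results on the related augmented Lagrangian method. The distance from a control $u$ to the minimizer $\hat u$ of \eqref{sub} is controlled in \cite{Poerner} by a residual estimate of the form
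\begin{equation}\label{old}
\|u-\hat u\|\le c\Big(1+\frac1\alpha\Big)\Big\|u-P_\Uad\Big(\frac1\alpha S^*(z-Su)+\lambda\Big)\Big\|,
\end{equation}
which degenerates as $\alpha\to0$. Convergence rates are derived under the active set condition of \cite{WW}. It asks for a source condition on a set $I$ that contains the zeros of the adjoint state $p^\dagger$, and for
\[
|\{x\notin I:\ |p^\dagger(x)|<\eps\}|\le c\,\eps^\kappa .
\]
Conditions of this kind also underlie error estimates for Tikhonov regularization \cite{vD} and finite elements \cite{DH}, and stability results for bang-bang controls \cite{QW}. They concern the unknown solution. Moreover, Dom\'inguez Corella and Wachsmuth \cite{DW} showed that a strict minimizer is stable under all small linear perturbations in $L^\infty$ only if it is bang-bang.

This leaves a basic question: is there any stability estimate for the control in \eqref{P} that needs neither regularization nor information about the solution? Without constraints one has $u^\dagger=Az$ whenever a solution exists, so the natural norm for perturbations of $z$ is the graph norm of $A$. We show that this norm also suffices in the presence of constraints. For coefficients as in Section \ref{sec:ass} there is $r\in(0,1)$ such that the solutions for any two desired states $z_1,z_2\in L^2(\Omega)$ satisfy
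\begin{equation}\label{new}
\|u_1-u_2\|_{L^r(\Omega)}\le c\big(\|z_1-z_2\|+\|A(z_1-z_2)\|\big),
\end{equation}
provided the difference $z_1-z_2$ is regular enough for the right-hand side to be defined. Since the controls are bounded, H\"older continuity in $L^2$ follows. The constants do not change if a convex pointwise control cost is added. The same argument removes the factor $1+1/\alpha$ from \eqref{old}, with the error measured in $L^r$.

The difficulty is that the adjoint state solves an equation of fourth order. For the Poisson problem the difference $q$ of two adjoint states satisfies
\[
\Delta^2q+w=f,\qquad wq\ge0,
\]
with $w=u_1-u_2$ and $f=-\Delta(z_1-z_2)$. For the second-order equation $-\Delta q+w=f$ with zero boundary values, the theorem of Brezis and Strauss \cite{BS} gives $\|w\|_{L^1}\le\|f\|_{L^1}$. Its proof uses the maximum principle, and no $L^1$ bound holds in our situation. Our main result, Theorem \ref{thm:main}, is the substitute
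\[
\|w\|_{L^r}\le c\big(\|q\|_{L^2}+\|f\|_{L^2}\big).
\]
It holds in every dimension and without boundary conditions. In particular it applies to $\Delta^2q+Vq=f$ with a constant independent of the potential $V\ge0$. The $L^p$ theory of such operators imposes conditions on $V$, see e.g.\ \cite{GST}, and we are not aware of an earlier estimate of this type.

The theorem resembles Lin's $W^{2,\eps}$ estimate for equations in nondivergence form \cite{Lin}, but no comparison principle is available here. We combine a local energy inequality, of the kind used by Bernis \cite{Bernis} for higher-order equations with absorption, with a Calder\'on--Zygmund stopping argument. The idea of removing a fixed fraction of the volume at each relevant scale is familiar from the theory of mean porous sets \cite{KR}.

Section \ref{sec:ass} contains the assumptions. In Section \ref{sec:main} we prove the main estimate and its sharp form in one dimension. Section \ref{sec:stab} derives \eqref{new} and the residual estimate. Section \ref{sec:breg} treats the inexact Bregman iteration, and Section \ref{sec:ex} gives an example that limits the exponents. We close with open questions in Section \ref{sec:con}.

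\paragraph*{Notation.}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the scalar product of $L^2(\Omega)$, and $\|w\|_{L^r}=(\int|w|^r)^{1/r}$ also for $r<1$. The $L^2$-projection onto $\Uad$ is $P_\Uad$. The letter $c$ denotes positive constants whose value may vary.

\section{Assumptions and preliminary results}\label{sec:ass}

\subsection{The state equation}
Let $\Omega_0\subset\R^n$, $n\ge1$, be a bounded Lipschitz domain. Let $a:\R^n\to\R^{n\times n}$ be symmetric and Lipschitz continuous, with
\begin{equation}\label{coef}
\Lambda^{-1}I\le a\le\Lambda I,\qquad |\nabla a|\le\Lambda .
\end{equation}
We treat two cases together:
\begin{align*}
&\text{elliptic:}&& \Omega=\Omega_0, && N=n, && A=A^*=-\Div(a\nabla\cdot),\\
&\text{parabolic:}&& \Omega=\Omega_0\times(0,T), && N=n+1, && A,\,A^*=\pm\partial_t-\Div(a\nabla\cdot).
\end{align*}
Here $\nabla$ is the spatial gradient, and terms with $\partial_t$ are to be omitted in the elliptic case. We put $L:=AA^*$. For an open set $G\subset\R^N$ let $W(G)$ be the space of functions $v$ with $v,\nabla v,\nabla^2v,\partial_tv\in L^2_{\rm loc}(G)$.

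The state $y=Su$ is the weak solution of $Ay=u$ with zero Dirichlet and initial values. The operator $S$ is injective, and $S^*$ is the solution operator of $A^*$ with zero Dirichlet and terminal values. Energy estimates and interior regularity \cite[Theorem 8.8]{GT} show that $S$ and $S^*$ are bounded from $L^2(\Omega)$ to $H^1(\Omega)$ and take values in $W(\Omega)$. Perturbations of the desired state are taken from
\[
Z:=\{\zeta\in W(\Omega):\ \zeta,\,A\zeta\in L^2(\Omega)\},\qquad \|\zeta\|_Z:=\|\zeta\|+\|A\zeta\| .
\]
No boundary condition is imposed on $\zeta$. In the elliptic case $H^2(\Omega)$ embeds into $Z$.

\begin{lemma}\label{lem:zero}
If $q\in W(G)$ and $A^*q\in W(G)$, then $Lq=0$ a.e.\ on $\{q=0\}$.
\end{lemma}
\begin{proof}
A weak partial derivative vanishes a.e.\ on the zero set of the function. Hence for $v\in W(G)$ the derivatives $\partial_tv$, $\nabla v$ and $\nabla^2v$ vanish a.e.\ on $\{v=0\}$, and so do $Av$ and $A^*v$. Apply this to $v=q$ and then to $v=A^*q$.
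\end{proof}

\subsection{Existence of solutions}
Let $u_a,u_b\in L^\infty(\Omega)$ with $u_a\le u_b$, and $\Uad:=\{u\in L^2(\Omega):u_a\le u\le u_b\}$. A \emph{control cost} is a Carath\'eodory function $\Phi:\Omega\times\R\to\R$ that is convex in the second variable and satisfies $\sup_{|v|\le M}|\Phi(\cdot,v)|\in L^1(\Omega)$ for every $M$. We consider
\begin{equation}\label{PPhi}
\min_{u\in\Uad}\ \frac12\|Su-z\|^2+\int_\Omega\Phi(x,u(x))\,dx .
\end{equation}
This covers \eqref{P}, the subproblem \eqref{sub} and sparsity terms. The functional is continuous and strictly convex on $\Uad$, so there is a unique solution $u$. Its adjoint state is $p=S^*(z-Su)$.

\begin{lemma}\label{lem:mon}
Let $u_1,u_2$ solve \eqref{PPhi} for the desired states $z_1,z_2$. Then the adjoint states satisfy $(p_1-p_2)(u_1-u_2)\ge0$ a.e.\ in $\Omega$.
\end{lemma}
\begin{proof}
By the optimality condition, $u_i$ minimizes $\int_\Omega\Phi(x,v)\,dx-(p_i,v)$ over $v\in\Uad$. Let $E\subset\Omega$ be measurable and take as competitors the controls obtained by exchanging $u_1$ and $u_2$ on $E$. The sum of the two inequalities is $\int_E(p_1-p_2)(u_1-u_2)\ge0$.
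\end{proof}

The solution of \eqref{sub} is characterized by $u=P_\Uad(p/\alpha+\lambda)$. For $\lambda=0$ it is the Tikhonov solution, denoted by $u^\alpha$, and we set $u^0:=u^\dagger$. We have $u^\alpha\to u^\dagger$ in $L^2(\Omega)$ as $\alpha\to0$, see \cite[Theorem 6]{vD}. Finally, $u^\dagger=u_b$ where $p^\dagger>0$, and $u^\dagger=u_a$ where $p^\dagger<0$.

\section{The $L^r$ estimate}\label{sec:main}
We call a pair $(q,g)$ \emph{admissible} on an open set $G\subset\R^N$ if $q,g\in L^2(G)$, $g\ge0$, $q\in W(G)$, $A^*q\in W(G)$, and
\begin{equation}\label{adm}
q\,Lq\le g\,|q|\qquad\text{a.e. in }G .
\end{equation}
This bounds $Lq$ only from above where $q>0$, and only from below where $q<0$.

\begin{theorem}\label{thm:main}
There is $r=r(n,\Lambda)\in(0,1/5]$ with the following property. Let $G\subset\R^N$ be open and bounded, and suppose that
\begin{equation}\label{layer}
|G|\le B,\qquad |\{x\in G:\dist(x,\partial G)<t\}|\le Bt\quad\text{for all }t>0 .
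\end{equation}
Then every admissible pair on $G$ satisfies
\[
\|Lq\|_{L^r(G)}\le c\big(\|q\|_{L^2(G)}+\|g\|_{L^2(G)}\big)
\]
with $c=c(n,\Lambda,B)$.
\end{theorem}

Bounded Lipschitz domains satisfy \eqref{layer}. The idea of the proof is as follows. The energy inequality controls $\int|q||Lq|$, hence it controls $Lq$ where $|q|$ is not small. On a box of size $\ell$, small means small compared with $\ell^4$. We show that $\ell^{-4}q$ can grow under refinement only at the price of a fixed fraction of the volume, on which $Lq$ is then under control.

\subsection{Notation and auxiliary results}
Let $T_\ell x=\ell x$ and $d=n$ in the elliptic case. In the parabolic case let $T_\ell(x',t)=(\ell x',\ell^2t)$ and $d=n+2$. Put $R_0=(0,1)^N$. A \emph{cell} of generation $j\ge0$ is a set $R=T_{2^{-j}}(k+R_0)$ with $k\in\mathbb Z^N$. Its size is $\ell(R)=2^{-j}$, its volume is $\ell(R)^d$, and its edges are no longer than $\ell(R)$. Two cells are nested or disjoint. A cell of generation $j\ge1$ lies in a unique \emph{parent} of generation $j-1$. By $3R$ we denote the concentric box with tripled edges. Null sets, such as faces of cells, are ignored.

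For an admissible pair we define
\[
\beta(R):=\Big(\frac1{|R|}\int_R\big(\ell(R)^{-8}q^2+g^2\big)\Big)^{1/2}.
\]
With $m:=4+d/2$ we have
\begin{equation}\label{growth}
\beta(R')\le\big(\ell(R)/\ell(R')\big)^m\beta(R)\qquad\text{for cells }R'\subset R .
\end{equation}
To \emph{rescale} a cell $R=x_0+T_\ell R_0$ at height $b>0$ means to pass to
\[
\tilde q=b^{-1}\ell^{-4}q(x_0+T_\ell\,\cdot),\qquad \tilde g=b^{-1}g(x_0+T_\ell\,\cdot).
\]
This pair is admissible for the rescaled coefficient, which again satisfies \eqref{coef} because $\ell\le1$. The values of $Lq$ and of $\beta$ are divided by $b$. Until the proof of Theorem \ref{thm:main} is complete, constants depend only on $n$ and $\Lambda$ unless stated otherwise.

\begin{lemma}\label{lem:cacc}
If $(q,g)$ is admissible on $3R_0$, then
\[
\|q\|_{H^1(R_0)}^2+\int_{R_0}|q||Lq|\le c\int_{3R_0}(q^2+g^2).
\]
\end{lemma}
\begin{proof}
In this proof $\|\cdot\|$ is the norm of $L^2(3R_0)$. Fix $\eta\in C_c^\infty(3R_0)$ with $0\le\eta\le1$ and $\eta=1$ on $R_0$. Put $\psi=A^*q$ and $X=\|\eta^2\psi\|$. Testing $A^*q=\psi$ with $\eta^2q$ gives
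\begin{equation}\label{c1}
\|\eta\nabla q\|^2\le c\big(X\|q\|+\|q\|^2\big).
\end{equation}
Next, $\int\eta^4q\,Lq=\int\psi\,A^*(\eta^4q)$, and \eqref{coef} implies
\[
|A^*(\eta^4q)-\eta^4\psi|\le c\,\eta^2\big(\eta|\nabla q|+|q|\big).
\]
By \eqref{adm} we have $|q||Lq|=2(q\,Lq)^+-q\,Lq\le2g|q|-q\,Lq$. Therefore
\[
X^2+\int\eta^4|q||Lq|\le cX\big(\|\eta\nabla q\|+\|q\|\big)+2\|g\|\|q\| .
\]
With \eqref{c1} and Young's inequality, both the left-hand side and $\|\eta\nabla q\|^2$ are bounded by $c(\|q\|^2+\|g\|^2)$.

In the parabolic case let $v=\eta^2q$. Since $a$ is symmetric and independent of $t$, and $v$ has compact support, $\int\Div(a\nabla v)\,\partial_tv=0$. Hence $\|\partial_tv\|\le\|A^*v\|\le X+c(\|\eta\nabla q\|+\|q\|)$.
\end{proof}

The next lemma treats a cell on which $q$ has a definite size.

\begin{lemma}\label{lem:good}
For every $K\ge1$ there are $c_1\in(0,1)$ and $C_1\ge1$, depending on $n,\Lambda,K$, with the following property. Let $(q,g)$ be admissible on $3R_0$ with
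\[
\int_{3R_0}(q^2+g^2)\le K,\qquad\int_{R_0}q^2\ge\frac12 .
\]
Then there is a family $\mathcal F$ of disjoint cells in $R_0$ such that
\[
\sum_{R\in\mathcal F}|R|\le1-c_1,\qquad
\sum_{R\in\mathcal F}|R|\,\ell(R)^{-1/2}\le C_1,\qquad
\int_{R_0\setminus\bigcup\mathcal F}|Lq|\le C_1 .
\]
\end{lemma}
\begin{proof}
Here constants may depend on $K$. By Lemma \ref{lem:cacc}, $q$ is bounded in $H^1(R_0)$ and thus in $L^{2+2/N}(R_0)$. The set $E=\{x\in R_0:|q(x)|>1/2\}$ satisfies
\[
\frac14\le\int_Eq^2\le c\,|E|^{1/(N+1)},
\]
so $|E|\ge2c_1$ for some $c_1>0$.

Let $q_j$ be the function that equals the mean value of $q$ on each cell of generation $j$. Poincar\'e's inequality gives $\|q-q_j\|_{L^2(R_0)}\le c2^{-j}$. Put $\tau_j=1/4+2^{-j/2}$ and let $j_0\ge6$ be fixed later. Call a cell in $R_0$ \emph{low} if it has generation $j\ge j_0$ and $|q_j|\le\tau_j$ on it. Let $\mathcal F$ consist of the maximal low cells.

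Since $q_j\to q$ a.e., we have $|q|\ge1/4$ a.e.\ outside $\bigcup\mathcal F$. The third assertion therefore follows from Lemma \ref{lem:cacc}.

If $R\in\mathcal F$ has generation $j>j_0$, its parent is not low. So on $R$ we have
\[
|q_j-q_{j-1}|\ge\tau_{j-1}-\tau_j\ge\tfrac13\,2^{-j/2}.
\]
By Chebyshev's inequality these cells have total volume at most $c2^{-j}$. This gives the second assertion, with a bound $2^{j_0/2}+c$.

On the intersection of $E$ with the low cells of generation $j_0$ we have $|q-q_{j_0}|\ge1/8$, because $\tau_{j_0}\le3/8$. This intersection has measure at most $c4^{-j_0}$. Altogether $|E\cap\bigcup\mathcal F|\le c2^{-j_0}$. We choose $j_0$ so that this is at most $c_1$, and obtain the first assertion.
\end{proof}

We now remove the lower bound on $q$ and the enlargement of the cell. Put $r_0:=1/(2m)$.

\begin{lemma}\label{lem:step}
There are $c_2\in(0,1)$ and $C_2\ge1$ with the following property. If $(q,g)$ is admissible on $R_0$ and $\beta(R_0)\le1$, there is a family $\mathcal F$ of disjoint cells in $R_0$ such that
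\[
\sum_{R\in\mathcal F}|R|\le1-c_2,\qquad
\sum_{R\in\mathcal F}|R|\,\beta(R)^{r_0}\le C_2,\qquad
\int_{R_0\setminus\bigcup\mathcal F}|Lq|\le C_2 .
\]
\end{lemma}
\begin{proof}
Fix $\mu>1$ with
\begin{equation}\label{mu}
2N\mu^{-1/m}+2\mu^{-2}\le3^{-N}/4 .
\end{equation}
Let $\mathcal M$ be the family of maximal cells $R\subset R_0$ with $\beta(R)>\mu$. It does not contain $R_0$. By \eqref{growth},
\begin{equation}\label{stop}
\ell(R)\le\mu^{-1/m},\qquad\beta(R)\le2^m\mu\qquad\text{for }R\in\mathcal M .
\end{equation}
At a point outside $\bigcup\mathcal M$, the mean of $q^2$ over the surrounding cell of size $\ell$ is at most $\mu^2\ell^8$ for every $\ell$. Thus $q=0$, and by Lemma \ref{lem:zero} also $Lq=0$, a.e.\ outside $\bigcup\mathcal M$. If $|\bigcup\mathcal M|\le1/2$, we take $\mathcal F=\mathcal M$. From now on let $|\bigcup\mathcal M|>1/2$.

Two cells \emph{touch} if their closures meet. Call $R\in\mathcal M$ \emph{dominant} if it touches no strictly larger member of $\mathcal M$. Starting from any $R\in\mathcal M$ and passing repeatedly to a strictly larger touching member, we reach a dominant cell $R'$ in finitely many steps. Every edge at least doubles in each step, so $R\subset3R'$. Hence the dominant cells have total volume at least $3^{-N}/2$.

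Call a dominant cell $R$ \emph{good} if its closure lies in $R_0$ and $\int_Rg^2\le\mu^2|R|/2$. By \eqref{stop}, the members of $\mathcal M$ that violate the first condition have total volume at most $2N\mu^{-1/m}$. Those that violate the second have total volume at most $2\mu^{-2}$, since $\int_{R_0}g^2\le1$. By \eqref{mu}, the good cells have total volume at least $3^{-N}/4$.

Let $R$ be good. The box $3R\subset R_0$ consists of $3^N$ cells $R'$ of size $\ell(R)$. If the parent of such a cell had $\beta>\mu$, it would lie in a member of $\mathcal M$ that is larger than $R$ and touches $R$. This is excluded, so $\beta(R')\le2^m\mu$. After rescaling $R$ at height $\mu$ we therefore have
\[
\int_{3R_0}(\tilde q^2+\tilde g^2)\le3^N4^m,\qquad\int_{R_0}\tilde q^2\ge\frac12 .
\]
Lemma \ref{lem:good} with $K=3^N4^m$ yields a family $\mathcal F_R$ of disjoint cells in $R$. It has total volume at most $(1-c_1)|R|$, and
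\[
\int_{R\setminus\bigcup\mathcal F_R}|Lq|\le C_1\mu|R| .
\]
By \eqref{growth}, \eqref{stop} and $mr_0=1/2$,
\[
\sum_{R'\in\mathcal F_R}|R'|\beta(R')^{r_0}
\le(2^m\mu)^{r_0}\sum_{R'\in\mathcal F_R}|R'|\Big(\frac{\ell(R)}{\ell(R')}\Big)^{1/2}
\le(2^m\mu)^{r_0}C_1|R| .
\]
We obtain $\mathcal F$ from $\mathcal M$ by replacing each good cell $R$ by $\mathcal F_R$. The assertions hold with $c_2=c_13^{-N}/4$ and $C_2=2^m\mu C_1$.
\end{proof}

\subsection{Proof of the estimate}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $0<r\le\min\{r_0,1/5\}$ so small that
\[
(1-c_2)^{1-r/r_0}\,C_2^{r/r_0}\le1-c_2/2 .
\]
Let $R\subset G$ be a cell. If $\beta(R)>0$, we rescale $R$ at height $\beta(R)$ and apply Lemma \ref{lem:step}. This gives a family $\mathcal F(R)$ of disjoint cells in $R$. If $\beta(R)=0$, then $Lq=0$ on $R$ and we put $\mathcal F(R)=\emptyset$. In both cases H\"older's inequality gives
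\begin{align}
\sum_{R'\in\mathcal F(R)}|R'|&\le(1-c_2)|R|,\label{i1}\\
\sum_{R'\in\mathcal F(R)}|R'|\beta(R')^r&\le(1-c_2/2)\,|R|\beta(R)^r,\label{i2}\\
\int_{R\setminus\bigcup\mathcal F(R)}|Lq|^r&\le C_2^r\,|R|\beta(R)^r.\label{i3}
\end{align}
Define $\mathcal G_0=\{R\}$ and $\mathcal G_{k+1}=\bigcup_{R'\in\mathcal G_k}\mathcal F(R')$. By \eqref{i1} the total volume of $\mathcal G_k$ tends to zero. So almost every point of $R$ lies in $R'\setminus\bigcup\mathcal F(R')$ for some $k$ and some $R'\in\mathcal G_k$. From \eqref{i3} and \eqref{i2} we conclude
\begin{equation}\label{cell}
\int_R|Lq|^r\le C_2^r\sum_{k=0}^\infty(1-c_2/2)^k\,|R|\beta(R)^r=c\,|R|\beta(R)^r .
\end{equation}

Finally, $G$ is the union of the maximal cells contained in it. Let $V_j$ be the total volume of those of generation $j$. For $j\ge1$ their parents are not contained in $G$, so \eqref{layer} gives $V_j\le cB2^{-j}$. The same bound holds for $j=0$. By \eqref{cell} and H\"older's inequality in each generation,
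\[
\int_G|Lq|^r\le c\sum_{j=0}^\infty V_j^{1-r/2}\,2^{4jr}\Big(\int_G(q^2+g^2)\Big)^{r/2}.
\]
The series converges because $r\le1/5$ implies $4r<1-r/2$.
\end{proof}

\subsection{The one-dimensional case}
On an interval the best exponent can be found. The proof uses an inequality version of the classical three-moment equation for cubic splines.

\begin{theorem}\label{thm:1d}
Let $q\in W^{4,1}(0,1)$ with $q(0)=q(1)=0$. Put $g=(\sign(q)\,q'''')^+$ and $K=\|g\|_{L^1}+|q''(0)|+|q''(1)|$. Then, with an absolute constant $c$,
\[
|\{|q''''|>\tau\}|\le c\,(K/\tau)^{1/2}\qquad\text{for all }\tau>0 .
\]
\end{theorem}
\begin{proof}
We first reduce to polynomials. Approximate $q$ in $W^{4,1}$ by polynomials that vanish at $0$ and $1$. By adding small multiples of $x(1-x)$ we can make all their zeros in $(0,1)$ simple. Since $q''''=0$ a.e.\ on $\{q=0\}$, dominated convergence shows that the corresponding numbers $K$ converge. The left-hand side of the claim is lower semicontinuous under this approximation.

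So let $q$ be such a polynomial, with zeros $0=x_0<\dots<x_M=1$. After replacing $q$ by $-q$ if necessary, $(-1)^kq>0$ on $I_k=(x_{k-1},x_k)$. On $I_k$ write $(-1)^kq''''=g-w$, where $w\ge0$ and $gw=0$. Let $d_k$ be the distance to $\partial I_k$, and define
\[
\nu_k=(-1)^{k+1}q''(x_k),\qquad e_k=|I_k|\int_{I_k}g,\qquad\omega_k=\frac12\int_{I_k}d_k\,w .
\]
Let $\varphi(s)=s(1-s)(2-s)$, so that $s(1-s)\le\varphi\le1$ on $[0,1]$. For smooth $v\ge0$ with $v(0)=v(1)=0$, integration by parts gives
\[
\int_0^1\varphi\,v''''=2v''(0)+v''(1)+6v'(0)\ge2v''(0)+v''(1).
\]
We apply this to $v(s)=(-1)^k|I_k|^{-2}q(x_{k-1}+|I_k|s)$ and to $v(1-s)$. The result is
\begin{equation}\label{three}
2\nu_{k-1}-\nu_k+\omega_k\le e_k,\qquad\nu_{k-1}-2\nu_k+\omega_k\le e_k .
\end{equation}
Hence the positive and negative parts satisfy
\[
\nu_{k-1}^+\le\tfrac12(\nu_k^++e_k),\qquad\nu_k^-\le\tfrac12(\nu_{k-1}^-+e_k).
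\]
We take square roots, sum over $k$, and use $\sum_k\sqrt{e_k}\le\|g\|_{L^1}^{1/2}$. This gives $\sum_k\sqrt{|\nu_k|}\le c\sqrt K$. By \eqref{three} also $\sum_k\sqrt{\omega_k}\le c\sqrt K$.

The set $E_k=\{x\in I_k:w(x)>\tau\}$ satisfies $|E_k|^2/4\le\int_{E_k}d_k\le2\omega_k/\tau$. Thus $\sum_k|E_k|\le c(K/\tau)^{1/2}$. Finally, $|\{g>\tau\}|\le\min\{1,K/\tau\}\le(K/\tau)^{1/2}$.
\end{proof}

\section{Stability of the optimal control}\label{sec:stab}
From now on $r$ is the exponent of Theorem \ref{thm:main}. The following result allows both a perturbation of the desired state and a defect $e$ in the optimality condition.

\begin{theorem}\label{thm:stab}
Let $u_1,u_2,z_1,z_2,e\in L^2(\Omega)$ with $\zeta:=z_1-z_2\in Z$, and put $p_i=S^*(z_i-Su_i)$. Suppose that
\begin{equation}\label{defect}
(p_1-p_2)(u_1-u_2)\ge-|e|\,|p_1-p_2|\qquad\text{a.e. in }\Omega .
\end{equation}
Then, with $c$ depending only on $\Omega$ and $\Lambda$,
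\[
\|u_1-u_2\|_{L^r(\Omega)}\le c\big(\|\zeta\|_Z+\|e\|\big).
\]
If $\Omega=(0,1)$ and $Ay=-y''$, then moreover
\begin{equation}\label{weak}
|\{|u_1-u_2|>\tau\}|\le c\,\tau^{-1/2}\big(\|\zeta\|_{W^{2,1}}+\|e\|_{L^1}\big)^{1/2}\qquad\text{for all }\tau>0 .
\end{equation}
\end{theorem}
\begin{proof}
Put $q=p_1-p_2$, $w=u_1-u_2$ and $\psi=\zeta-Sw$. Then $q=S^*\psi$, both $q$ and $A^*q=\psi$ belong to $W(\Omega)$, and
\[
Lq=A\zeta-w .
\]
By \eqref{defect}, the pair $(q,|A\zeta|+|e|)$ is admissible on $\Omega$. Integrating \eqref{defect} gives
\[
\|\psi\|^2=(\psi,\zeta)-(q,w)\le\|\psi\|\big(\|\zeta\|+\|S\|\|e\|\big),
\]
so $\|q\|\le c(\|\zeta\|+\|e\|)$. Theorem \ref{thm:main} now bounds $Lq$ in $L^r(\Omega)$, and therefore also $w=A\zeta-Lq$.

In the one-dimensional case $q=0$ and $q''=-\zeta$ at both end points. Hence Theorem \ref{thm:1d} applies with $K\le c(\|\zeta\|_{W^{2,1}}+\|e\|_{L^1})$, and $|w|\le|q''''|+|\zeta''|$ gives \eqref{weak}.
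\end{proof}

For feasible controls we have $\|u_1-u_2\|^2\le c\|u_1-u_2\|_{L^r}^r$, which turns the estimate into one in $L^2$. We put
\[
\vartheta:=\begin{cases}1/4&\text{if }\Omega=(0,1)\text{ and }Ay=-y'',\\ r/2&\text{otherwise.}\end{cases}
\]
In the first case we integrate \eqref{weak} over $0<\tau<\|u_b-u_a\|_{L^\infty}$. In that case \eqref{weak} also shows that every exponent below $1/2$ may replace $r$ in the next two corollaries.

\begin{corollary}[Well-posedness]\label{cor:wp}
Let $z_1,z_2\in L^2(\Omega)$ with $z_1-z_2\in Z$, and let $u_1,u_2$ be the corresponding solutions of \eqref{PPhi}. Then
\[
\|u_1-u_2\|_{L^r(\Omega)}\le c\,\|z_1-z_2\|_Z,\qquad\|u_1-u_2\|\le c\,\|z_1-z_2\|_Z^\vartheta .
\]
The constants depend only on $\Omega$, $\Lambda$ and $\|u_b-u_a\|_{L^\infty}$. They are independent of the desired states and of the control cost $\Phi$.
\end{corollary}
\begin{proof}
By Lemma \ref{lem:mon}, \eqref{defect} holds with $e=0$.
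\end{proof}

\begin{corollary}[A-posteriori estimate for the subproblem]\label{cor:res}
Let $\alpha>0$, let $z,\lambda\in L^2(\Omega)$, and let $\hat u$ minimize \eqref{sub} over $\Uad$. For $u\in\Uad$ put
\[
e=u-P_\Uad\Big(\frac1\alpha S^*(z-Su)+\lambda\Big).
\]
Then
\[
\|u-\hat u\|_{L^r(\Omega)}\le c\,\|e\|,\qquad\|u-\hat u\|\le c\,\|e\|^\vartheta,
\]
with constants independent of $\alpha$, $\lambda$, $z$ and $u$.
\end{corollary}
\begin{proof}
Let $p$ and $\hat p$ be the adjoint states of $u$ and $\hat u$. We have $u-e=P_\Uad(p/\alpha+\lambda)$ and $\hat u=P_\Uad(\hat p/\alpha+\lambda)$. The projection is pointwise monotone, so $(p-\hat p)(u-e-\hat u)\ge0$. This implies \eqref{defect}, and Theorem \ref{thm:stab} applies with $\zeta=0$.
\end{proof}

Such an estimate cannot be derived from a bound on $\|S\|$ alone. Take $\Uad=[0,1]\times[-1,1]\subset\R^2$, $S(v_1,v_2)=v_1+\sqrt\alpha\,v_2$ and $z=0$, $\lambda=0$, $\alpha\le1$. Then $\hat u=0$, but the point $u=(\sqrt\alpha,-1/2)$ has the residual $e=(\sqrt\alpha,0)$.

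\section{Inexact Bregman iteration}\label{sec:breg}
Let $(\alpha_k)_k$ be a bounded sequence of positive numbers and $\gamma_k=\sum_{i=1}^k\alpha_i^{-1}$. As in \cite[Section 3]{Poerner}, let $S_h$ be a bounded linear operator on $L^2(\Omega)$ with
\begin{equation}\label{disc}
\|S_h^*(z-S_hu)-S^*(z-Su)\|\le\delta(h)\qquad\text{for all }u\in\Uad .
\end{equation}
For $S_h=S$ we put $\delta(h)=0$. We use the method of \cite{Poerner}, but without the factor $1+1/\alpha_k$ in the accuracy test.

\begin{myalg}\label{alg}
Start with $\lambda_0^\tin=0$. For $k=1,2,\dots$ compute $u_k^\tin\in\Uad$ such that
\[
\lambda_k^\tin:=\lambda_{k-1}^\tin+\frac1{\alpha_k}S_h^*(z-S_hu_k^\tin)
\quad\text{satisfies}\quad
\|u_k^\tin-P_\Uad(\lambda_k^\tin)\|\le\eps_k .
\]
\end{myalg}

For $\eps_k=0$ and $S_h=S$ this is the exact method of \cite{PW}, whose iterates we denote by $u_k$ and $\lambda_k$. With the weighted mean $\bar u_k=\gamma_k^{-1}\sum_{i=1}^k\alpha_i^{-1}u_i^\tin$, assumption \eqref{disc} gives
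\begin{equation}\label{lam}
\|\lambda_k^\tin-\gamma_kS^*(z-S\bar u_k)\|\le\gamma_k\delta(h).
\end{equation}
All constants below are independent of $k$, $h$, $(\alpha_k)_k$ and $(\eps_k)_k$.

\subsection{An a-posteriori estimate for arbitrary data}
The tolerances of the earlier steps do not occur in the following bound.

\begin{theorem}\label{thm:post}
For every $z\in L^2(\Omega)$ and every $k$,
\[
\|u_k^\tin-u^{1/\gamma_k}\|\le c\,\mathcal E_k^\vartheta,\qquad
\mathcal E_k:=\|u_k^\tin-\bar u_k\|+\eps_k+\gamma_k\delta(h).
\]
\end{theorem}
\begin{proof}
By \eqref{lam} and the accuracy test,
\[
\big\|\bar u_k-P_\Uad\big(\gamma_kS^*(z-S\bar u_k)\big)\big\|\le\mathcal E_k .
\]
Corollary \ref{cor:res} with $\alpha=1/\gamma_k$ and $\lambda=0$ gives $\|\bar u_k-u^{1/\gamma_k}\|\le c\,\mathcal E_k^\vartheta$. Since $\Uad$ is bounded, we also have $\|u_k^\tin-\bar u_k\|\le c\,\mathcal E_k^\vartheta$.
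\end{proof}

\begin{corollary}
Let $S_h=S$ and let $\eps_k\to0$, at any speed. Then $u_k^\tin\to u^\dagger$ in $L^2(\Omega)$ if and only if $\|u_k^\tin-\bar u_k\|\to0$. This holds in particular if $\gamma_{k-1}/\gamma_k\to0$.
\end{corollary}
\begin{proof}
We have $\gamma_k\to\infty$ and hence $u^{1/\gamma_k}\to u^\dagger$. So sufficiency follows from Theorem \ref{thm:post}. Conversely, the weighted means of a convergent sequence have the same limit. Finally, $\|u_k^\tin-\bar u_k\|\le c\,\gamma_{k-1}/\gamma_k$.
\end{proof}

\subsection{Convergence rates without the active set condition}
For rates we use an assumption on the data alone.

\begin{assumption}\label{ass:data}
The coefficient is $a=I$. Up to a null set, $\Omega$ is the union of finitely many disjoint Lipschitz domains $\Omega_i$. For some $\sigma\in(0,1)$ and all $i$ we have $z\in W(\Omega_i)$ and $Az,\,u_a,\,u_b\in H^\sigma(\Omega_i)$.
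\end{assumption}

For the Poisson equation with constant bounds it is enough that $z$ is piecewise in $H^{2+\sigma}$. Jumps of $z$ between the pieces are allowed. We put $s=\sigma r/2$ and extend controls by zero outside $\Omega$.

\begin{lemma}\label{lem:reg}
Under Assumption \ref{ass:data},
\[
\|u^\alpha(\cdot+\xi)-u^\alpha\|_{L^2(\R^N)}\le c\,|\xi|^s
\]
for all $\xi\in\R^N$ with $|\xi|\le1$ and all $\alpha\ge0$, with $c$ independent of $\alpha$.
\end{lemma}
\begin{proof}
Write $[v]=v(\cdot+\xi)-v$ and $p=S^*(z-Su^\alpha)$. The sets $G_i=\Omega_i\cap(\Omega_i-\xi)$ satisfy \eqref{layer} with $B$ independent of $\xi$. On $G_i$ the function $q=[p]$ satisfies $Lq=[Az]-[u^\alpha]$. We claim that
\[
\sign(q)\,[u^\alpha]\ge-|[u_a]|-|[u_b]| .
\]
For $\alpha>0$ this follows from $u^\alpha=P_\Uad(p/\alpha)$. Let $\alpha=0$ and $q(x)>0$. Then $p(x+\xi)>0$ or $p(x)<0$. In the first case $[u^0](x)\ge[u_b](x)$, and in the second $[u^0](x)\ge[u_a](x)$. The case $q(x)<0$ is symmetric.

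Thus $(q,g)$ is admissible on $G_i$ with $g=|[Az]|+|[u_a]|+|[u_b]|$, and $\|g\|_{L^2(G_i)}\le c|\xi|^\sigma$. Since $p$ is bounded in $H^1(\Omega)$ uniformly in $\alpha$, also $\|q\|_{L^2(G_i)}\le c|\xi|$. Theorem \ref{thm:main} gives
\[
\int_{G_i}[u^\alpha]^2\le c\int_{G_i}|[u^\alpha]|^r\le c|\xi|^{\sigma r}.
\]
Outside $\bigcup_iG_i$, the bounded function $[u^\alpha]$ vanishes except within distance $|\xi|$ of $\bigcup_i\partial\Omega_i$. This set has measure at most $c|\xi|$.
\end{proof}

The remaining step follows the summation argument of \cite{PW,Poerner}, with Lemma \ref{lem:reg} in place of their assumptions on $u^\dagger$.

\begin{theorem}\label{thm:rate}
Let Assumption \ref{ass:data} hold and put $\theta=s/(4+s)$. Whenever $\gamma_k\ge1$,
\[
\frac1{\gamma_k}\sum_{i=1}^k\frac1{\alpha_i}\|u_i^\tin-u^\dagger\|^2
\le c\Big(\gamma_k^{-\theta}+\gamma_k\delta(h)+\frac1{\gamma_k}\sum_{i=1}^k\frac{(1+\gamma_i)\eps_i}{\alpha_i}\Big).
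\]
For the same $k$, the exact and the inexact iterates satisfy
\[
\|u_k-u^\dagger\|\le c\,\gamma_k^{-\theta/2},\qquad
\|u_k^\tin-u^\dagger\|\le c\big(\gamma_k^{-\theta/2}+\mathcal E_k^\vartheta\big).
\]
\end{theorem}
\begin{proof}
Let $t\in(0,1]$. Set $u^\dagger$ to zero within distance $2t$ of $\partial\Omega$ and mollify at scale $t$. This gives $\phi\in C_c^\infty(\Omega)$, and $w=A^*\phi$ satisfies $S^*w=\phi$. By Lemma \ref{lem:reg} and $s\le1/2$,
\begin{equation}\label{source}
\|u^\dagger-S^*w\|\le c\,t^s,\qquad\|w\|\le c\,t^{-2}.
\end{equation}
Put $v_0=0$, $v_i=\gamma_iS(u^\dagger-\bar u_i)$ and $\hat u_i=P_\Uad(\lambda_i^\tin)$. Then $v_i-v_{i-1}=\alpha_i^{-1}S(u^\dagger-u_i^\tin)$ and $\|v_i\|\le c\gamma_i$. By \eqref{lam},
\[
\|\lambda_i^\tin-\gamma_ip^\dagger-S^*v_i\|\le\gamma_i\delta(h).
\]
The projection inequality and $(p^\dagger,u^\dagger-\hat u_i)\ge0$ give
\begin{equation}\label{chain}
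\begin{split}
\|u^\dagger-\hat u_i\|^2&\le(u^\dagger-\lambda_i^\tin,u^\dagger-\hat u_i)\\
&\le(u^\dagger-S^*v_i,u^\dagger-\hat u_i)+c\gamma_i\delta(h)\\
&\le\alpha_i(w-v_i,v_i-v_{i-1})+c\big(t^s+(1+\gamma_i)\eps_i+\gamma_i\delta(h)\big).
\end{split}
\end{equation}
In the last step we replaced $\hat u_i$ by $u_i^\tin$ and used \eqref{source}. Furthermore $\|u^\dagger-u_i^\tin\|^2\le\|u^\dagger-\hat u_i\|^2+c\eps_i$ and
\[
(w-v_i,v_i-v_{i-1})\le\tfrac12\|w-v_{i-1}\|^2-\tfrac12\|w-v_i\|^2 .
\]
We divide \eqref{chain} by $\alpha_i$, sum over $i\le k$ and choose $t=\gamma_k^{-1/(4+s)}$. This proves the first estimate.

For the exact method consider the Bregman distance
\[
D_i=(u^\dagger-\lambda_i,u^\dagger-u_i)-\tfrac12\|u^\dagger-u_i\|^2 .
\]
It satisfies $D_i\ge\frac12\|u^\dagger-u_i\|^2$ and $D_i\le D_{i-1}$, see \cite[(2.2) and Theorem 3.4]{PW}. It is also bounded by the last line of \eqref{chain}. The same summation gives $D_k\le c\gamma_k^{-\theta}$.

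The first exact iterate is $u^{\alpha_1}$. So we have shown in particular that $\|u^\alpha-u^\dagger\|\le c\alpha^{\theta/2}$ for $\alpha\le1$. Together with Theorem \ref{thm:post} this gives the last estimate.
\end{proof}

\section{An example}\label{sec:ex}
We show that the exponents of Corollary \ref{cor:wp} are limited in every dimension, and that those found for the interval cannot be increased. Let $\Omega=(0,1)^n$, $A=-\Delta$, $u_a=-1$, $u_b=1$ and $\Phi=0$.

\begin{theorem}\label{thm:ex}
For every $\eps\in(0,1/2)$ there are desired states $z_1,z_2$ with $\|z_1-z_2\|_Z\le c\eps^2$ whose solutions satisfy
\[
\|u_1-u_2\|_{L^\rho(\Omega)}\ge c_\rho\,\eps^{1/\rho}\qquad\text{for all }\rho>0 .
\]
Hence the first estimate of Corollary \ref{cor:wp} fails for every $r>1/2$, and the second for every $\vartheta>1/4$.
\end{theorem}
\begin{proof}
Let $\chi:[0,1]\to[0,1]$ be smooth, equal to one on $[0,1/2]$ and to zero near $1$. Put $\Theta(x)=\prod_{i=2}^n\sin(\pi x_i)$ and
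\begin{gather*}
\phi(t)=\int_0^t(t-t')\big(1-e^{-t'/\eps}\big)\,dt',\\
q=\eps^2\chi(x_1)\phi(x_1)\Theta,\qquad w=\chi(x_1)e^{-x_1/\eps}\Theta .
\end{gather*}
Then $q\ge0$, $0\le w\le1$, and $q=\Delta q=0$ on $\partial\Omega$. The functions $\phi,\phi',\phi''$ are bounded on $[0,1]$ uniformly in $\eps$, and so is $\phi'''$ on $[1/2,1]$. Since $\eps^2\phi''''(t)=-e^{-t/\eps}$, it follows that $|\Delta^2q+w|\le c\eps^2$.

Define
\[
u_1=1,\qquad z_1=Su_1-\Delta q,\qquad u_2=1-w,\qquad z_2=Su_2 .
\]
The adjoint states are $p_1=q\ge0$ and $p_2=0$, so both controls are optimal. Moreover $z_1-z_2=S(w+\Delta^2q)$ has $Z$-norm at most $c\eps^2$, while $\int_\Omega w^\rho\ge c_\rho\eps$.
\end{proof}

The two derivatives in the norm of $Z$ are also needed. The desired states $z_k=S(\sin kx_1)$ tend to zero in $H^t(\Omega)$ for every $t<2$, but the optimal controls $\sin kx_1$ do not tend to zero in measure.

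\section{Conclusion}\label{sec:con}
For distributed control of the linear equations considered here, problem \eqref{P} is H\"older well-posed with respect to the graph norm of the differential operator, whatever the structure of its solution. The underlying estimate is linear in $L^r$ and uniform over all convex pointwise control costs.

Two questions remain open. First, apart from the equation $-y''=u$, our exponent $r$ is small and not explicit. In particular, the rates of Theorem \ref{thm:rate} are slower than those of \cite{PW} when the active set condition holds with $\kappa=1$. We do not know whether every $r<1/2$ works for the Poisson equation in dimension $n\ge2$. Second, for constant $\alpha_k$ we give a computable criterion for the convergence of Algorithm \ref{alg}, but we do not weaken the a-priori requirement $\gamma_{k-1}\eps_k\to0$ of \cite{Poerner}. Doing so by our method would need a version of Theorem \ref{thm:main} for the whole sequence of iterates.

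\end{document}
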